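# How large must a society be for a Paretian planner to respect everyone? A sharp threshold under random beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under uncertainty, the Pareto principle is known to force a planner to ignore someone unless all individuals share a most plausible prior. That theorem assumes linearly independent tastes, which bounds the population by the dimension of the outcome space. We study larger populations. There are $d+1$ states, all agents have variational Bewley preferences, and individual tastes agree on one strict ranking and are in general position in a space of dimension $k$. Suppose that most plausible priors are unique and carry independent, symmetric errors with densities. Then, as $d,k\to\infty$, there is a sharp threshold at $2dk$ individuals. Below it, with high probability, every Paretian planner copies the taste and the most plausible prior of one individual. Above it, with high probability, a Subjective Expected Utility planner satisfies the unrestricted Pareto principle and gives everyone positive weight. We also treat sets of most plausible priors that are rotated independently and uniformly about a point not on their boundaries. The threshold is then reached when the statistical dimensions of the associated cones sum to $dk$.

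## 1 Introduction

A planner who follows the Pareto principle never overrules a unanimous society. Under risk, this requirement is easy to meet. It leads to a weighted sum of individual utilities (Harsanyi, 1955), and any positive weights will do.

Matters change once beliefs differ. Hylland and Zeckhauser (1979), Seidenfeld, Kadane and Schervish (1989) and Mongin (1995, 1998) found that Paretian aggregation of Subjective Expected Utility (SEU) preferences tends to be dictatorial. Admitting non-Bayesian planners helps little (Mongin and Pivato, 2015; Zuber, 2016). For the incomplete preferences of Bewley (2002), Danan, Gajdos, Hill and Tallon (2016) showed that the individuals who receive positive weight must share a prior. Nakamura (2025) allowed degrees of plausibility, using the variational Bewley model of Faro (2015), and showed that they must share a *most plausible* prior. The usual response has been to weaken the Pareto principle (Gilboa, Samet and Schmeidler, 2004; Danan et al., 2016; Kurata and Nakamura, 2025).

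The theorems of Danan et al. and Nakamura assume that tastes are linearly independent. This is natural if the planner can make a separate state-contingent transfer to each person. It cannot hold when a large population evaluates public policies by a limited number of attributes. It has been understood since Mongin (1995) that linear dependence can create exceptions. For example, if four individuals hold the four combinations of two beliefs and two tastes, averaging beliefs and tastes is Paretian. But such an example is built on coincidences and does not tell us what happens in a typical society.

This paper answers that question for societies whose beliefs carry independent, unbiased errors. There are $d+1$ states and $n$ individuals. Their tastes span a space of dimension $k$, are in general position, and agree on one strict ranking. Otherwise, tastes are arbitrary. Our main theorem identifies the threshold as $d$ and $k$ grow, at any relative rates.

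Suppose first that each individual has a single most plausible prior, whose error has a symmetric density. The threshold is then $n=2dk$. Below it, with high probability, a single individual dictates the social taste and the most plausible social prior. The impossibility thus survives in societies almost $2d$ times larger than linear independence permits. Above the threshold, with high probability, the impossibility disappears. There is then an SEU planner who satisfies the full Pareto principle and gives everyone positive weight, although no two individuals share a most plausible prior. The size of the errors plays no role.

Suppose next that individuals have uniformly oriented sets of most plausible priors. Each set determines a number $\delta_i\in[1/2,d]$, the statistical dimension of a cone, and the threshold is $\sum_i\delta_i=dk$. Imprecision can change the order of magnitude of the critical population. If each set is a ball whose radius is a fixed fraction $\rho\in(0,1)$ of the error in its center, the threshold is $k/\rho^2$, in which the number of states no longer appears.

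The proof draws on stochastic geometry. The factor 2 is the one found by Wendel (1962) and Cover (1965), and the possibility result for single priors also follows from their formula together with Lemma 2 below. Statistical dimension was introduced by Amelunxen, Lotz, McCoy and Tropp (2014) to locate phase transitions in convex problems, and McCoy and Tropp (2013) treated several independently rotated cones. Our problem is not convex, since the planner chooses a belief and a taste together, and we must exclude all such choices at once. We do so by combining an averaging argument over faces, in the spirit of Amelunxen and Lotz (2017), with a Bézout count of critical points, in the tradition of Milnor (1964) and Warren (1968). Echenique and Pourbabaee (2024) also use high-dimensional geometry in economies with many states, but they study risk sharing.

Section 2 describes the model. Section 3 states the main theorem and two corollaries and gives the proofs. Section 4 considers correlated beliefs and tastes, the size of the weights, and complete preferences. Section 5 concludes.

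## 2 Setup

The individuals are $N=\{1,\dots,n\}$, and agent $0$ is the planner. The state space $S$ has $d+1$ elements, with $d\ge2$. Outcomes form a finite-dimensional Euclidean space $X$, and $\mathcal F=X^S$ is the set of acts. Outcomes are identified with constant acts. For $q\in\mathbb R^S$ and a linear function $u$ on $X$, write
$$(q\otimes u)(f)=\sum_{s\in S}q(s)u(f(s)).$$
We use the convention $0\cdot\infty=0$.

**Definition 1** (Faro, 2015). A relation $\succsim$ on $\mathcal F$ is a *variational Bewley preference* $(u,c)$ if $u$ is a nonzero linear function on $X$, $c:\Delta(S)\to[0,\infty]$ is convex and lower semicontinuous with minimum $0$, and
$$f\succsim g\iff (p\otimes u)(f-g)+c(p)\ge0\quad\text{for all }p\in\Delta(S).$$

Taking $u$ linear rather than affine loses nothing. Every agent $i\in N\cup\{0\}$ has such a preference $(u_i,c_i)$. We call $c_i$ the *perception function* and $P_i=c_i^{-1}(0)$ the set of *most plausible priors*. The preference is SEU when $c_i$ is finite at just one point.

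Let $U$ be the span of $u_1,\dots,u_n$, and suppose that $k=\dim U\ge2$.

**Assumption 1** (Minimal Agreement). There is $\bar x\in X$ with $u_i(\bar x)>0$ for all $i\in N$.

**Assumption 2** (General Position). Any $k$ of $u_1,\dots,u_n$ are linearly independent.

When $n=k$, these assumptions together amount to linear independence, which Nakamura (2025) calls Preference Diversity. When $n\ge\dim X$, almost every taste profile is in general position with $k=\dim X$. We rescale each pair $(u_i,c_i)$ so that $u_i(\bar x)=1$.

**Standard Pareto.** If $f\succsim_i g$ for every $i\in N$, then $f\succsim_0 g$.

A planner who satisfies this axiom is *Paretian*. For such a planner, $u_0\ge0$ on a neighborhood of $\bar x$, so $u_0(\bar x)>0$. We normalize $u_0(\bar x)=1$ as well.

With dependent tastes, utilitarian weights are not unique. We therefore define respect directly in terms of preferences.

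**Definition 2.** A Paretian planner *gives $j$ weight at least* $\eta\in[0,1]$ if, for all $f,g\in\mathcal F$ and $\tau\ge0$,
$$\big[\,f\succsim_j g+\tau\bar x\ \text{ and }\ f\succsim_i g\text{ for all }i\in N\setminus\{j\}\,\big]\ \Longrightarrow\ f\succsim_0 g+\eta\tau\bar x.\tag{1}$$
The planner *respects* $j$ if this holds for some $\eta>0$.

Thus, when nobody objects to a change, a fixed fraction of $j$'s gain counts as a social gain. For $\eta=0$, condition (1) is equivalent to Standard Pareto. Remark 1 shows that, under Preference Diversity, respect means a positive utilitarian weight.

We now describe beliefs. Let $E=\{q\in\mathbb R^S:\sum_sq(s)=0\}$, a space of dimension $d$, and fix any inner product on it. Tastes are fixed, and the sets $P_i$ are random.

**Assumption 3** (Unbiased Errors). For some $p^*\in\Delta(S)$, one of the following holds.

- **(A)** $P_i=\{p^*+q_i\}$, where $q_1,\dots,q_n$ are independent, each $q_i$ has a density on $E$, and $q_i$ and $-q_i$ have the same distribution.
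- **(B)** $P_i=p^*+Q_iD_i$, where $Q_1,\dots,Q_n$ are independent, uniformly distributed orthogonal maps of $E$. Each $D_i\subseteq E$ is a fixed nonempty compact convex set whose boundary in $E$ does not contain $0$.

In both cases it is understood that $P_i\subseteq\Delta(S)$. The errors need not be identically distributed, and the functions $c_i$ are unrestricted outside their zero sets.

For a closed convex cone $C$ in a Euclidean space, let $\Pi_C$ be the metric projection onto $C$, and let $\xi$ be a standard Gaussian vector. The *statistical dimension* of $C$ is $\delta(C)=\mathbb E\|\Pi_C\xi\|^2$. Define
$$\delta_i=\delta\big(\operatorname{cone}(P_i-p^*)\big),\qquad \delta=\sum_{i\in N}\delta_i.$$
These numbers are almost surely constant. We have $\delta_i=1/2$ when $P_i$ is a single point, and $\delta_i=d$ when $p^*$ is interior to $P_i$.

## 3 Results

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $\varepsilon\in(0,1)$.*

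*(i) If $\delta\ge(1+\varepsilon)dk$, then with probability at least*
$$1-2e^{-\varepsilon^2dk/8}$$
*there is a Paretian SEU planner with belief $p^*$ who respects every individual.*

*(ii) If $\delta\le(1-\varepsilon)(d-1)(k-1)$, then with probability at least*
$$1-\big(30k\,e^{-\varepsilon^2(k-1)/4}\big)^{d-1}$$
*the following holds. For every Paretian variational Bewley planner, there are a group $J$ of fewer than $k$ individuals and positive weights $(\alpha_i)_{i\in J}$ such that*
$$u_0=\sum_{i\in J}\alpha_iu_i,\qquad P_0\subseteq\bigcap_{i\in J}P_i,\tag{2}$$
*and nobody outside $J$ is respected.*

For fixed $\varepsilon$, both probabilities tend to one as $d,k\to\infty$, uniformly over tastes and perception functions. The threshold $\delta/(dk)=1$ is therefore sharp. Condition (2) is the conclusion of Corollary 1 of Nakamura (2025), obtained here without Preference Diversity.

The intuition concerns bets. The acts that give everyone expected utility zero under $p^*$ form a space of dimension $dk$, once we identify acts that give the same utilities. If everyone strictly prefers such a bet to $0$, no SEU planner with belief $p^*$ is Paretian. In a small society, the bet can be tailored to each person's error. In a large one, somebody objects. The theorem says that individual $i$'s objections use up $\delta_i$ dimensions, and that choosing a social belief other than $p^*$ makes no first-order difference.

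**Corollary 1.** *Suppose that Assumptions 1, 2 and 3(A) hold. Let $d,k\to\infty$ with $n/(2dk)\to\ell$. If $\ell>1$, then with probability tending to one, some Paretian SEU planner respects everyone. If $\ell<1$, then with probability tending to one, every Paretian planner has $(u_0,P_0)=(u_j,P_j)$ for some $j\in N$.*

This follows because $\delta=n/2$ and the individual priors are almost surely distinct. When all agents are SEU, the second conclusion is dictatorship. In that case, the planner constructed for the first conclusion maximizes a positively weighted sum of individual expected utilities, and so satisfies the strong Pareto principle too.

**Corollary 2.** *Suppose that Assumptions 1, 2 and 3(B) hold. Let each $D_i$ be a ball whose radius is $\rho\in[0,1)$ times the distance from its center to $0$. As $d,k\to\infty$, define*
$$n^*=\begin{cases}\dfrac{dk}{\mathbb E(Z+\kappa)_+^2}&\text{if }\rho\sqrt d\to\kappa\in[0,\infty),\\[2mm] k/\rho^2&\text{if }\rho>0\text{ is fixed},\end{cases}$$
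*where $Z$ is standard normal. Suppose that $n/n^*\to\ell$. With probability tending to one, the conclusion of Theorem 1(i) holds if $\ell>1$, and that of Theorem 1(ii) holds if $\ell<1$.*

*Proof.* The cone $C=\operatorname{cone}D_i$ is circular with half-angle $\arcsin\rho$. Write $\xi=(Z,\xi')$, with $Z$ the coordinate along its axis. For $\xi\notin C$,
$$\|\Pi_C\xi\|=\big(\sqrt{1-\rho^2}\,Z+\rho\|\xi'\|\big)_+.$$
Both sides are always at most $\|\xi\|$. Moreover, $\mathbb E[\|\xi\|^2\mathbf 1\{\xi\in C\}]=d\Pr(\xi\in C)\to0$, because a spherical cap whose angle is bounded away from $\pi/2$ has exponentially small measure. Since $\|\xi'\|/\sqrt d\to1$ in $L^2$, we get $\delta_i\to\mathbb E(Z+\kappa)_+^2$ in the first case and $\delta_i/d\to\rho^2$ in the second. Hence $\delta/(dk)\to\ell$, and Theorem 1 applies. ∎

The factor $1/\mathbb E(Z+\kappa)_+^2$ is Gardner's (1988) capacity of a perceptron with margin $\kappa$, so imprecision acts as a margin.

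The gain from imprecision does not come from overlapping beliefs. If $\rho<1/\sqrt2$ is fixed and the balls have equal size, two of them meet with probability exponentially small in $d$. When $\log n=o(d)$, they are therefore pairwise disjoint with high probability.

We turn to the proof of the theorem. The first step is an exact characterization that needs neither General Position nor randomness. For Bewley preferences and $\eta=0$, it is essentially the multi-utility theorem of Danan, Gajdos and Tallon (2015). The separation argument extends Nakamura's.

**Proposition 1.** *Suppose that $u_i(\bar x)=1$ for all $i\in N\cup\{0\}$. Fix $j\in N$ and $\eta\in[0,1]$. Then (1) holds if and only if, for every $p$ with $c_0(p)<\infty$, there are $\alpha\in\Delta(N)$ with $\alpha_j\ge\eta$ and $p_1,\dots,p_n\in\Delta(S)$ such that*
$$p\otimes u_0=\sum_{i\in N}\alpha_i\,p_i\otimes u_i\qquad\text{and}\qquad c_0(p)\ge\sum_{i\in N}\alpha_ic_i(p_i).\tag{3}$$

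*Proof.* For sufficiency, multiply individual $i$'s inequality at $p_i$ by $\alpha_i$ and add.

For necessity, let $H$ be the set of triples $(\varphi,\gamma,\beta)$ such that, for some $\alpha\in\Delta(N)$ and $p_1,\dots,p_n\in\Delta(S)$,
$$\varphi=\sum_i\alpha_ip_i\otimes u_i,\qquad \gamma\ge\sum_i\alpha_ic_i(p_i),\qquad\beta\le\alpha_j,$$
with $\gamma$ and $\beta$ real. This set is closed, by compactness and lower semicontinuity. It is also convex: mix the variables $(\alpha_i,\alpha_ip_i)_i$ and use the convexity of each $c_i$.

Suppose that $c_0(p)<\infty$ and $(p\otimes u_0,c_0(p),\eta)\notin H$. Separation gives $h\in\mathcal F$ and $\kappa,\tau\in\mathbb R$ with
$$\inf_H\,[\varphi(h)+\kappa\gamma-\tau\beta]>(p\otimes u_0)(h)+\kappa c_0(p)-\tau\eta.$$
Since $\gamma$ is unbounded above and $\beta$ is unbounded below, $\kappa,\tau\ge0$. Since $\gamma\ge0$ on $H$, we may increase $\kappa$ slightly and then rescale so that $\kappa=1$. Every $\varphi$ that occurs in $H$, and also $p\otimes u_0$, equals $1$ at $\bar x$. Subtracting a multiple of $\bar x$ from $h$ therefore makes the infimum zero and preserves the inequality.

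Now let $\alpha$ range over the unit vectors. We obtain $h\succsim_j\tau\bar x$ and $h\succsim_i0$ for $i\ne j$. But $(p\otimes u_0)(h)+c_0(p)<\eta\tau$, so (1) fails. ∎

**Remark 1.** Evaluating (3) at constant acts gives
$$u_0=\sum_i\alpha_iu_i,\qquad\text{and hence}\qquad\sum_i\alpha_i(p_i-p)\otimes u_i=0.\tag{4}$$
Under Preference Diversity, $\alpha$ is unique and $p_i=p$ whenever $\alpha_i>0$. Standard Pareto is then equivalent to $u_0=\sum_i\alpha_iu_i$ and $c_0\ge\sum_i\alpha_ic_i$ for some $\alpha\in\Delta(N)$, and $j$ is respected exactly when $\alpha_j>0$. Thus Nakamura's necessary condition $c_0\ge\max_i\alpha_ic_i$ becomes necessary and sufficient when the maximum is replaced by a sum.

The second step is geometric. Let $Y=Y_1\times\dots\times Y_n$ be a product of Euclidean spaces, and let $K=K_1\times\dots\times K_n$ be a product of polyhedral cones $K_i\subseteq Y_i$. Let $Q=(Q_1,\dots,Q_n)$ consist of independent, uniformly distributed orthogonal maps of the factors.

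Every face $F$ of $K$ is a product of faces of the $K_i$. Write $L_F$ for its span and $\operatorname{ri}F$ for its relative interior. The normal cone of $K$ at any point of $\operatorname{ri}F$ is
$$F^\diamond=\{z\in L_F^\perp: z\cdot y\le0\text{ for all }y\in K\}.$$
Put
$$\omega(F)=\Pr(\Pi_K\xi\in\operatorname{ri}F)=\Pr(\xi\in\operatorname{ri}F+F^\diamond).$$
These numbers sum to one. Let $V$ be a random variable with $\Pr(V=j)=\sum_{\dim F=j}\omega(F)$. Note that $\delta(K)=\sum_i\delta(K_i)$.

Besides Sard's theorem and the Lagrange multiplier rule, we use two published results.

- *Concentration* (McCoy and Tropp, 2014, Proposition 4.3 and Theorem 4.8). For every real $\zeta$,
$$\mathbb E\,e^{\zeta V}\le\exp\Big(\frac{e^{2\zeta}-1}{2}\,\delta(K)\Big).\tag{5}$$
- *Bihomogeneous Bézout bound* (Morgan and Sommese, 1987). Consider $t+m$ polynomial equations in two groups of $t$ and $m$ variables. Suppose that equation $h$ has degrees at most $a_h$ and $b_h$ in the two groups. Then the number of nonsingular solutions is at most the coefficient of $s_1^ts_2^m$ in $\prod_h(a_hs_1+b_hs_2)$.

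**Lemma 1.** *Let $r\ge1$ and $t\ge0$. Fix linear maps $A_0,\dots,A_t:Y\to\mathbb R^r$, and put $A(w)=A_0+\sum_{l=1}^tw_lA_l$ for $w\in\mathbb R^t$.*

*(a) We have*
$$\Pr\Big(\bigcup_{w\in\mathbb R^t}A(w)QK=\mathbb R^r\Big)\le2^t\,\mathbb E\Big[\binom{V+r+t}{t}\mathbf 1\{V\ge r-t\}\Big].$$

*(b) Suppose that $t=0$ and that $A_0QL_F=\mathbb R^r$ almost surely for every face $F$ with $\dim F\ge r$. Then $\Pr(A_0QK\ne\mathbb R^r)\le2\Pr(V<r)$.*

*Proof.* Let $(a,\xi,b)$ be a standard Gaussian vector in $\mathbb R^t\times Y\times\mathbb R^r$, independent of $Q$. Consider the problem
$$\min_{w,y}\ \tfrac12\|w-a\|^2+\tfrac12\|y-\xi\|^2\quad\text{subject to}\quad A(w)y=b,\quad y\in QK.\tag{6}$$

*Counting critical points.* Let $L=L_1\times\dots\times L_n$ be a product of subspaces $L_i\subseteq Y_i$, and let $j=\dim L$. On $\mathbb R^t\times L\times L^\perp\times\mathbb R^r$, define
$$\Psi_L(w,y,z,\mu)=\Big(w+(\mu\cdot A_ly)_{l=1}^t,\ \ y+z+A(w)^\top\mu,\ \ A(w)y\Big).$$
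Let $\mathcal Z(L)=\Psi_L^{-1}(a,\xi,b)$. The following statements hold almost surely.

1. The Jacobian of $\Psi_L$ is nonsingular at every point of $\mathcal Z(L)$.
2. The vector $b$ is a regular value of $(w,y)\mapsto A(w)y$ on $\mathbb R^t\times L$.
3. At every point of $\mathcal Z(L)$, we have $y_i\ne0$ whenever $L_i\ne\{0\}$, and $z_i\ne0$ whenever $L_i\ne Y_i$.

The first two follow from Sard's theorem. The third holds because $\Psi_L$ is a polynomial map between spaces of equal dimension, so it sends proper subspaces to null sets. By independence, all three hold almost surely for the finitely many subspaces $L=QL_F$.

By statement 2, $\mathcal Z(L)$ is empty if $j+t<r$. In general, we can eliminate $z$ by projecting the middle equation onto $L$. This leaves a square system in the two groups $w\in\mathbb R^t$ and $(y,\mu)\in\mathbb R^{j+r}$. Its real solutions are nonsingular, by statement 1. It has $t$ equations of bidegree at most $(1,2)$ and $j+r$ equations of bidegree at most $(1,1)$. The Bézout bound, applied to $(s_1+2s_2)^t(s_1+s_2)^{j+r}$, gives
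$$|\mathcal Z(L)|\le2^t\binom{j+r+t}{t}\mathbf 1\{j\ge r-t\}.\tag{7}$$

*Averaging over faces.* Let $M_F$ be the number of points of $\mathcal Z(QL_F)$ with $y\in Q\operatorname{ri}F$ and $z\in QF^\diamond$. Put $M=\sum_FM_F$.

Fix $F$ and write $L_F=\prod_iL_i$. Let $R$ act by independent, uniformly distributed orthogonal maps on the $2n$ spaces $L_i$ and $L_i^\perp\subseteq Y_i$, independently of everything else. Then $QR$ has the same distribution as $Q$, and $QRL_F=QL_F$. Hence $M_F$ has the same distribution as the number of points of $\mathcal Z(QL_F)$ satisfying
$$R^{-1}Q^{-1}(y+z)\in\operatorname{ri}F+F^\diamond.$$

Condition on $(Q,a,\xi,b)$ and fix a point of $\mathcal Z(QL_F)$. By statement 3, the components of the left side in the nontrivial spaces among the $L_i$ and $L_i^\perp$ have independent, uniform directions. The same is true of a standard Gaussian vector. Membership in the right side depends only on these directions, so it has probability $\omega(F)$. Therefore
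$$\mathbb EM=\sum_F\omega(F)\,\mathbb E|\mathcal Z(QL_F)|.\tag{8}$$

*Proof of (a).* On the event in (a), the feasible set of (6) is nonempty and closed, so a minimizer $(w,y)$ exists. Let $F$ be the face with $y\in Q\operatorname{ri}F$.

By statement 2, the derivative of the equality constraint maps $\mathbb R^t\times QL_F$ onto $\mathbb R^r$. Small movements in these directions keep $y$ in $QK$. Thus Robinson's (1976) constraint qualification holds, and there is a multiplier $\mu$ with
$$a-w=(\mu\cdot A_ly)_{l=1}^t,\qquad z:=\xi-y-A(w)^\top\mu\in QF^\diamond.$$
So $M\ge1$ almost surely on this event. Its probability is at most $\mathbb EM$, and (7) and (8) give the bound.

*Proof of (b).* If $A_0L=\mathbb R^r$, the linear map $\Psi_L$ is bijective. Indeed, suppose that $\Psi_L(y,z,\mu)=0$. Taking the inner product of $y+z+A_0^\top\mu=0$ with $y$ gives $y=0$. Then $\mu$ is orthogonal to $A_0L$, so $\mu=0$ and $z=0$. By (7) and (8), $\mathbb EM=\Pr(V\ge r)$.

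Problem (6) is now strictly convex. Every point counted by $M$ satisfies its optimality conditions, so $y$ is the unique minimizer and determines $F$. Together with (7), this gives $M\le1$. Since $M=1$ implies feasibility,
$$\Pr(b\notin A_0QK)\le\Pr(V<r).$$
A convex cone other than $\mathbb R^r$ lies in a half-space, and so misses $b$ with probability at least $1/2$. This proves (b). ∎

**Lemma 2.** *Suppose that General Position holds. Let $0\le j_i\le d$ be integers with $\sum_ij_i\ge dk$. For almost every choice of vectors $q_{ih}\in E$, where $i\in N$ and $1\le h\le j_i$, the tensors $q_{ih}\otimes u_i$ span $E\otimes U$.*

*Proof.* Spanning means that some minor does not vanish. Minors are polynomials in the $q_{ih}$, so one example suffices. List the pairs $(i,h)$ lexicographically and assign the vectors of a basis of $E$ to them cyclically. Nobody receives the same vector twice, so each basis vector goes to at least $k$ different individuals. Their tastes span $U$. ∎

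**Proof of Theorem 1.** Define the cone
$$\Gamma=\Big\{\sum_iy_i\otimes u_i:\ y_i\in\operatorname{cone}(P_i-p^*)\Big\}\subseteq E\otimes U.$$

*Reduction to polyhedral cones.* In case (A), replace each error $q_i$ by $Q_iq_i$, where the $Q_i$ are independent uniform signs. This leaves the distribution of the profile unchanged. We apply Lemma 1 conditionally on $(q_i)_i$, with
$$Y_i=\mathbb R,\qquad K_i=\mathbb R_+,\qquad Ty=\sum_iy_i\,q_i\otimes u_i.$$
Then $\Gamma=TQK$ and $\delta(K)=n/2=\delta$.

In case (B), put $Y_i=E$, $Ty=\sum_iy_i\otimes u_i$ and $C_i=\operatorname{cone}D_i$. We use two kinds of polyhedral approximation. *Inner* approximations satisfy $K_i\subseteq C_i$, and *outer* approximations satisfy $D_i\subseteq\operatorname{int}K_i$. With either kind, $\delta(K_i)$ can be made arbitrarily close to $\delta_i$.

To see this, take $K_i=E$ if $0\in\operatorname{int}D_i$. Otherwise $0\notin D_i$. Take the cones over polytopes that increase to a dense subset of $D_i$, or over polytopal neighborhoods that decrease to $D_i$. The latter are eventually bounded away from $0$, so their cones decrease to $C_i$. Convergence of the statistical dimensions follows from dominated convergence and the identity
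$$\|\Pi_C\xi\|=\max\{\xi\cdot y:y\in C,\ \|y\|\le1\}.$$
The bounds below are continuous in $\delta(K)$, so we may pass to the limit and write $\delta$ in its place.

*Proof of (i).* In case (B), use inner approximations. Then $TQK\subseteq\Gamma$ in both cases.

By Lemma 2, $TQL_F=E\otimes U$ almost surely whenever $\dim F\ge dk$. In case (A), this uses the densities of the $q_i$. In case (B), it uses the fact that a uniformly rotated subspace is distributed as the span of independent Gaussian vectors.

Apply Lemma 1(b) with $A_0=T$ and $r=dk$, and then (5) with $\zeta=-\varepsilon/4$. Since $(e^{2\zeta}-1)/2\le\zeta+\zeta^2<0$,
$$\Pr(\Gamma\ne E\otimes U)\le2\exp\big((\zeta+\zeta^2)(1+\varepsilon)dk-\zeta dk\big)\le2e^{-\varepsilon^2dk/8}.$$

Suppose that $\Gamma=E\otimes U$, and choose any $p_i'\in P_i$. Since $-\sum_i(p_i'-p^*)\otimes u_i\in\Gamma$, there are $\lambda_i\ge0$ and $p_i''\in P_i$ with
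$$\sum_i\big[(p_i'-p^*)+\lambda_i(p_i''-p^*)\big]\otimes u_i=0.$$
Set
$$p_i=\frac{p_i'+\lambda_ip_i''}{1+\lambda_i}\in P_i,\qquad\alpha_i=\frac{1+\lambda_i}{\sum_j(1+\lambda_j)}>0,\qquad u_0=\sum_i\alpha_iu_i.$$
Then $p^*\otimes u_0=\sum_i\alpha_ip_i\otimes u_i$. By Proposition 1, the SEU planner with taste $u_0$ and belief $p^*$ is Paretian and respects everyone.

*Proof of (ii): large groups are unlikely.* Let $B$ be the event that, for some $\theta\in E$, $u\in U$, priors $p_i\in P_i$, and $\alpha\in\Delta(N)$ with at least $k$ positive entries,
$$\sum_i\alpha_i(p_i-p^*)\otimes u_i=\theta\otimes u.\tag{9}$$

Put $t=d-1$ and $r=tk$, and fix coordinates on $E$. For $m\in\{1,\dots,d\}$ and $w\in\mathbb R^t$, define a surjection $\pi_{m,w}:E\to\mathbb R^t$ by
$$\pi_{m,w}(v)=v_{-m}-v_mw,$$
where $v_{-m}$ omits coordinate $m$. Every $\theta$ is in the kernel of some $\pi_{m,w}$. Hence $B$ is covered by the events $B_1,\dots,B_d$, where $B_m$ requires in addition that $\pi_{m,w}(\theta)=0$ for some $w$.

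Fix $m$, and use outer approximations in case (B). Let
$$A(w)=(\pi_{m,w}\otimes\mathrm{id})\,T.$$
This map is affine in $w$ and takes values in $\mathbb R^t\otimes U\cong\mathbb R^r$. We claim that, almost surely on $B_m$,
$$\bigcup_wA(w)QK=\mathbb R^r.\tag{10}$$
Let $I$ be the support of $\alpha$ in (9). By General Position, the tastes of its members span $U$.

In case (B), put $y_i=\alpha_i(p_i-p^*)$. Then $y\in QK$, $A(w)y=0$, and $y_i\in\operatorname{int}Q_iK_i$ for $i\in I$. The restriction of $A(w)$ to the blocks in $I$ is surjective. Perturbing these blocks shows that the cone $A(w)QK$ contains a neighborhood of $0$, which proves (10).

In case (A), for each set $I$ with $|I|\ge k$, consider the map
$$(v,w,\lambda)\mapsto\sum_{i\in I}\lambda_i\,\pi_{m,w}(v_i)\otimes u_i\qquad\text{on }E^n\times\mathbb R^t\times(0,\infty)^I.$$
Its derivative in $v$ is surjective everywhere. By the parametric form of Sard's theorem, for almost every $v$, zero is a regular value of the resulting map of $(w,\lambda)$. The errors have a joint density, so this holds almost surely at $v=(Q_iq_i)_i$, for all $I$ at once. On $B_m$, one of these maps has a zero, and its image therefore contains a neighborhood of $0$. Homogeneity in $\lambda$ gives (10).

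By Lemma 1(a) and the inequality $d\le2^t$,
$$\Pr(B)\le4^t\,\mathbb E\Big[\binom{V+r+t}{t}\mathbf 1\{V\ge r-t\}\Big].$$
The binomial theorem and $r=tk$ give
$$\binom{V+r+t}{t}\le k^t(1+1/k)^{V+r+t}\le(e^2k)^t\,e^{(V-r+t)/k}.$$

We may assume that $\varepsilon\ge2/k$, since otherwise the asserted lower bound on the probability is negative. Put $\zeta=-\frac12\log(1-\varepsilon)$, so that $\zeta\ge\varepsilon/2\ge1/k$. Recall that $r-t=(d-1)(k-1)$ and $\delta\le(1-\varepsilon)(r-t)$. Using $4e^2<30$ and (5), we obtain
$$\begin{aligned}\Pr(B)&\le(30k)^t\exp\Big(\frac{e^{2\zeta}-1}{2}\,\delta-\zeta(r-t)\Big)\\&\le(30k)^t\exp\Big(\frac{r-t}{2}\big(\varepsilon+\log(1-\varepsilon)\big)\Big)\\&\le\big(30k\,e^{-\varepsilon^2(k-1)/4}\big)^{d-1}.\end{aligned}$$

*Proof of (ii): small groups must agree.* Suppose that $B$ does not occur, and take any Paretian planner. Call $(p,\alpha,(p_i)_i)$ a *certificate* if $p\in P_0$, $\alpha\in\Delta(N)$, $p_i\in P_i$ for all $i$, and
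$$p\otimes u_0=\sum_i\alpha_ip_i\otimes u_i.$$
By Proposition 1, every $p\in P_0$ belongs to a certificate, and every respected individual has positive weight in some certificate.

Mixing two certificates in the variables $(p,\alpha_i,\alpha_ip_i)$ yields another, because $P_0$ and the $P_i$ are convex. Hence some certificate has a support $J$ that contains the supports of all the others. It satisfies (9) with $\theta=p-p^*$ and $u=u_0$, so $|J|<k$.

The tastes of the members of $J$ are therefore linearly independent. By (4), all certificates have the same $\alpha$, and each has $p_i=p$ for all $i\in J$. This proves (2), and nobody outside $J$ is respected. ∎

## 4 Discussion

### 4.1 Correlated Beliefs and Tastes, and the Size of the Weights

Theorem 1(i) assumes unbiased errors and does not say how large the positive weights are. For fixed $S$ and $X$, both limitations can be removed in a sufficiently large sampled population.

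**Proposition 2.** *Let $(p_i,u_i)$, $i=1,2,\dots$, be independent and identically distributed, with a density of bounded support on the product of $\Delta(S)$ and the hyperplane of linear functions with $u(\bar x)=1$. Suppose that $c_i(p_i)=0$ for all $i$. Then there are $p^*\in\Delta(S)$ and $\eta>0$ such that, almost surely, for all sufficiently large $n$, a Paretian SEU planner with belief $p^*$ gives each of the first $n$ individuals weight at least $\eta/n$.*

*If $\mathbb E[p_1\otimes u_1]=\mathbb Ep_1\otimes\mathbb Eu_1$, one can take $p^*=\mathbb Ep_1$ and give everyone weight at least $(1-o(1))/n$.*

*Proof.* Let $(p^*,u^*)$ be a Lebesgue density point of the set on which the density is positive. Put $z_i=(p_i-p^*)\otimes u_i\in E\otimes X^*$, where $X^*$ is the dual of $X$.

Let $\varphi$ be a nonzero linear functional on $E\otimes X^*$. Then $\varphi((p-p^*)\otimes u)$ is a nonzero polynomial on the affine space containing the population's support, and it changes sign under $p\mapsto2p^*-p$. It is therefore positive on half of every ball centered at $(p^*,u^*)$. Thus $\Pr(\varphi(z_1)>0)>0$.

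It follows that the convex function $\varphi\mapsto\mathbb Ee^{\varphi(z_1)}$ tends to infinity along every ray from $0$, and so has a minimizer. At the minimizer, $\psi(z)=e^{\varphi(z)}$ satisfies $\mathbb E[\psi(z_1)z_1]=0$. On the support of $z_1$, the function $\psi$ is bounded and bounded away from zero. In the uncorrelated case, take $p^*=\mathbb Ep_1$ and $\psi=1$ instead.

We now apply the linear calibration used in survey sampling (Deville and Särndal, 1992). Put
$$\bar z_n=\frac1n\sum_i\psi(z_i)z_i,\qquad\Sigma_n=\frac1n\sum_iz_iz_i^\top,\qquad\lambda_i=\psi(z_i)-z_i^\top\Sigma_n^{-1}\bar z_n.$$
Almost surely, $\bar z_n\to0$ and $\Sigma_n$ converges. Its limit is positive definite, since a nonzero polynomial vanishes with probability zero. Hence $\max_{i\le n}|\lambda_i-\psi(z_i)|\to0$, while $\sum_i\lambda_iz_i=0$ exactly. Take $\alpha_i=\lambda_i/\sum_j\lambda_j$ and $u_0=\sum_i\alpha_iu_i$, and apply Proposition 1. ∎

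The planners constructed here and in Theorem 1(i) also satisfy $p^*=\sum_i\alpha_ip_i$. To see this, evaluate (3) at the act that pays $\bar x$ in one state and $0$ elsewhere. They thus aggregate both beliefs and tastes linearly, as in Gilboa, Samet and Schmeidler (2004), while satisfying the unrestricted Pareto principle.

### 4.2 Complete Preferences

The negative part of Theorem 1 does not depend on incompleteness. Suppose that the individuals and the planner have the variational preferences of Maccheroni, Marinacci and Rustichini (2006), represented by
$$W_i(f)=\min_{p\in\Delta(S)}\{(p\otimes u_i)(f)+c_i(p)\}.$$
This class includes maxmin expected utility.

We have $W_i(f-g)\ge W_i(0)$ exactly when $f\succsim_ig$ under the variational Bewley preference $(u_i,c_i)$. Standard Pareto for the complete preferences therefore implies Standard Pareto for their variational Bewley counterparts. Under the hypotheses of Theorem 1(ii), and with the same probability, every Paretian variational planner satisfies (2) with $|J|<k$.

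In the other direction, our argument gives less. For these complete individual preferences, Theorem 1(i) yields the Pareto implication only when the less preferred act is constant.

## 5 Concluding Remarks

Under Assumptions 1–3, and with many states and taste dimensions, whether everyone can be respected is governed by the ratio $\delta/(dk)$. With single most plausible priors, this ratio is $n/(2dk)$ and does not depend on how much people disagree. Nakamura (2025) asked whether a weaker Pareto principle could restore possibility. We have kept the principle intact and shown that a large enough population restores it when the dimension of tastes is limited. If the planner has individual transfers, then $k=n$ and the earlier impossibility applies in full.

Our results concern one profile at a time, and the weights depend on the profile. They establish consistency of the Pareto principle and do not settle whether spurious unanimity deserves deference. The bound in Theorem 1(ii) is informative only when $\varepsilon^2(k-1)>4\log(30k)$, so it does not locate the transition for small $k$. Sharp thresholds for tastes that are not in general position, and for sets of priors that are not uniformly oriented, are also left open.
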